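# Risk-Sensitive Policy Evaluation with Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk-sensitive cost of a policy is the logarithm of a Perron eigenvalue. The convergence theory of Temporal Difference (TD) methods for this cost requires non-negative orthogonal features, which amounts to state aggregation. We remove this restriction. Our algorithm, Twisted Ratio TD (TR-TD($m$)), learns the logarithm of the eigenvector together with a stationary distribution ratio that reweights its updates. It converges almost surely for all features, on-policy or off-policy. When both functions are representable, it finds the true cost at rate $\tilde O(T^{-1/2})$, for any number of states. We also determine the price of dropping the ratio features. With exact value features and a ratio bounded by $C$, the minimax trajectory length for accuracy $\epsilon$ is $C^{\Theta(1/\epsilon)}$, even on-policy. With ratio features it is polynomial in $C$ and $1/\epsilon$.

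## 1 Introduction

An average cost says little about rare and expensive stretches of a trajectory. The risk-sensitive criterion (Howard & Matheson, 1972) accounts for them through the growth rate of the exponentiated total cost. The same quantity governs large deviations of Markov chains and gives the optimal value of linearly solvable control problems (Todorov, 2006).

In large state spaces this quantity has to be learned with features. Risk-neutral on-policy TD converges for any linearly independent features. Its risk-sensitive counterpart (Basu et al., 2008) is known to converge for features that are non-negative and orthogonal, and hence have disjoint supports. We ask what can be learned from a single trajectory with general features, and propose an algorithm, TR-TD($m$), with these guarantees:

1. It runs on-line, in time linear in the number of features per step.
2. Its iterates converge with no sign, rank or orthogonality condition on the features.
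3. Its error is bounded in finite time, independently of the number of states.

TR-TD($m$) uses a second set of features to model a ratio of stationary distributions. This may seem unnecessary for on-policy data, but we prove that value features alone do not allow a polynomial sample complexity. A variant of the algorithm handles the linear parameterization of Basu et al. with overlapping features.

## 2 Notations and Background

We consider a Markov Decision Process with a finite state space $\mathcal S$, a behavior policy $\pi_b$ and a target policy $\pi$. At time $t$ the agent draws $a_t\sim\pi_b(\cdot|s_t)$ and observes a bounded cost $c_t$ and the next state $s_{t+1}$. The risk parameter, of either sign, is absorbed into the cost. The goal is to estimate

$$\Lambda^*=\lim_{n\to\infty}\frac1n\log \mathbb E_\pi\exp\Big(\sum_{t=1}^n c_t\Big).$$

The problem is *on-policy* if $\pi=\pi_b$. Define the multiplier and its kernel by

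$$G_t=\frac{\pi(a_t|s_t)}{\pi_b(a_t|s_t)}e^{c_t},\qquad Q(s,s')=\mathbb E\big[G_t\mathbf 1\{s_{t+1}=s'\}\mid s_t=s\big].$$

When $Q$ is irreducible, the Perron–Frobenius theorem gives a positive vector $v^*$, unique up to scale, that solves the multiplicative Poisson equation $Qv^*=e^{\Lambda^*}v^*$. We call $f^*=\log v^*$ the value function. It is defined up to an additive constant.

Let $P$ be the transition matrix of the observed chain and $\mu$ its stationary distribution. The *twisted chain* has transition matrix

$$\tilde P(s,s')=\frac{Q(s,s')v^*(s')}{e^{\Lambda^*}v^*(s)}.$$

We write $d$ for its stationary distribution and call $w^*=d/\mu$ the *twisted ratio*. Expectation under the stationary observed chain is denoted by $\mathbb E_\mu$.

For $u:\mathcal S\to\mathbb R$, let $H_u$ be the unique solution of $H-PH=u-\mathbb E_\mu u$ with $\mathbb E_\mu H=0$. The *averaging time* is

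$$\tau=\max_{\|u\|_\infty\le1}\|H_u\|_\infty .$$

It is finite for every irreducible chain, and at most four times the total variation mixing time.

We use value features $\phi(s)\in\mathbb R^k$ and ratio features $\psi(s)\in\mathbb R^l$, with $f^*\approx\theta^\top\phi$ and $w^*\approx\omega^\top\psi$. For a look-ahead $m\ge1$ and $x=(b,\theta)$, where $b$ estimates $m\Lambda^*$, define

$$\Gamma_t=\prod_{j=0}^{m-1}G_{t+j},\qquad \delta_t(x)=\log\Gamma_t-b+\theta^\top\big(\phi(s_{t+m})-\phi(s_t)\big).$$

The TD error of the true solution is $\delta_t^*=\log\Gamma_t-m\Lambda^*+f^*(s_{t+m})-f^*(s_t)$. We set $\log0=-\infty$ and write $\mathrm{sp}(g)=\max g-\min g$. Unmarked norms are Euclidean.

Our standing assumptions are:

1. If $\pi(a|s)>0$ then $\pi_b(a|s)>0$.
2. The matrix $Q$ is irreducible, and hence so is $P$.
3. $\|\phi(s)\|\le1$ and $\|\psi(s)\|\le1$ for all $s$.
4. $\Gamma_t\le K$ for a known $K\ge1$.

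The first two make the problem well defined, and the last two fix the scale. The initial distribution is arbitrary.

## 3 Previous Work

Two lines of work are relevant. The first learns the risk-sensitive cost. Borkar (2002) treats the tabular case, and Moharrami et al. (2022) obtain policy gradients from returns to a recurrent state. The closest work is Basu et al. (2008), who approximate $v^*$ linearly and find the leading eigenvalue of the projected kernel. Non-negative orthogonal features make the projected kernel a non-negative matrix. The error bounds of Karmakar & Bhatnagar (2016) and the critic of Guin et al. (2025) rely on this Perron–Frobenius structure.

The second line is risk-neutral off-policy evaluation. Hallak & Mannor (2017) reweight TD updates by a stationary ratio learned on-line with its own linear features, a technique we also use. Minimax estimators of values and ratios are due to Liu et al. (2018) and Uehara et al. (2020). Jiang & Huang (2020) show that each of the two function classes controls one side of the error, and van der Laan & Kallus (2026) dispense with the value class in the discounted problem. Foster et al. (2022) and Jia et al. (2024) prove that value realizability and coverage do not suffice off-policy. We borrow their device of hiding a latent state in a random partition.

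Our objective is a sampled, clipped form of the variational formula for the Perron root (Donsker & Varadhan, 1975; see also Anantharam & Borkar, 2017). We optimize it by stochastic descent–ascent (Nemirovski et al., 2009) with anchoring (Halpern, 1967; Ryu et al., 2019), and handle Markov noise through the Poisson equation (Benveniste et al., 1990). These tools are known. Our contributions are the guarantees for arbitrary features and the sample complexity with value features alone. The latter has no risk-neutral analogue, since there the on-policy cost is estimated by a sample mean.

## 4 Motivation

The projected eigenproblem can give a wrong answer even when $v^*$ is one of the features. Let $\mathcal S=\{0,1,2\}$, with states drawn independently from $\mu=(0.45,0.45,0.1)$. Put $j(0)=0$ and $j(1)=j(2)=2$. Choose the on-policy cost $c(s,s')=\log\big(Q(s,s')/\mu(s')\big)$, where

$$Q(s,s')=0.95\cdot\mathbf 1\{s'=j(s)\}+0.05\,\mu(s').$$

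The matrix $Q$ is stochastic, so $v^*\equiv1$ and $\Lambda^*=0$.

Approximate $v^*$ linearly with the non-negative features $1$ and $s$. Applying $Q$ and projecting in the $\mu$-weighted norm maps $1$ to $1$, and $s$ to $1.3s+0.2325$. The leading eigenvalue is therefore $1.3$, with the strictly positive eigenvector $s+0.775$. The projected problem reports the cost $\log1.3$.

The cause is the weighting. The twisted chain has $d=(0.45,0.0225,0.5275)$, so $w^*=(1,0.05,5.275)$. In the $d$-weighted norm $Q$ is non-expansive, and the projected operator has the correct spectral radius $1$. Although the data are on-policy, they come from a different chain than the one that determines the cost.

## 5 TR-TD($m$)

The twisted ratio corrects the distribution of the current state, and the exponentiated TD error corrects the transition.

**Lemma 1.** *We have $\mathbb E[e^{\delta_t^*}\mid s_t]=1$. For every $F:\mathcal S^2\to\mathbb R$,*

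$$\mathbb E_\mu\big[w^*(s_t)e^{\delta^*_t}F(s_t,s_{t+m})\big]=\sum_{s,s'}d(s)\tilde P^m(s,s')F(s,s').$$

This leads to a game with payoff $b+w(s_t)(e^{\delta_t(x)}-1)$, minimized over $x$ and maximized over $w\ge0$. We modify it in two ways. To avoid exponentially large gradients, we replace $e^\delta-1$ by the convex increasing function

$$\chi(\delta)=\begin{cases}e^\delta-1,&\delta\le\log K,\\ K-1+K(\delta-\log K),&\delta>\log K.\end{cases}$$

To allow signed ratio features, we penalize negative weights. Fix radii $R_x,R_\omega\ge1$ and let $M=4KR_x$. With $w=\omega^\top\psi(s_t)$, define

$$\ell_t(x,\omega)=\begin{cases}b+w\,\chi(\delta_t(x)),&w\ge0,\\ b+wM,&w<0,\end{cases}\qquad \mathcal L(x,\omega)=\mathbb E_\mu\,\ell_t(x,\omega).$$

On the balls $\|x\|\le R_x$ and $\|\omega\|\le R_\omega$ this payoff is convex in $x$ and concave in $\omega$. Its normalized value is

$$\Lambda^\circ=\frac1m\min_x\max_\omega\mathcal L(x,\omega).$$

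Below, $\Pi_R$ is the projection onto the ball of radius $R$, $D=6KR_xR_\omega$, and $\alpha_t=1/(\sqrt t\log(t+2))$.

**Algorithm 1: TR-TD($m$).** Start from $x_1=0$ and $\omega_1=0$. For $t=1,2,\dots$:

1. Observe the trajectory up to $s_{t+m}$. Set $\delta_t=\delta_t(x_t)$ and $w_t=\omega_t^\top\psi(s_t)$.
2. Set $I_t=\max(w_t,0)\min(e^{\delta_t},K)$. Set $\kappa_t=\chi(\delta_t)$ if $w_t\ge0$, and $\kappa_t=M$ otherwise.
3. Update the value:
$$x_{t+1}=\Pi_{R_x}\Big[\big(1-\tfrac1{2t}\big)x_t-\alpha_t\tfrac{R_x^2}{D}\big(1-I_t,\ I_t(\phi(s_{t+m})-\phi(s_t))\big)\Big].$$
4. Update the ratio:
$$\omega_{t+1}=\Pi_{R_\omega}\Big[\big(1-\tfrac1{2t}\big)\omega_t+\alpha_t\tfrac{R_\omega^2}{D}\kappa_t\psi(s_t)\Big].$$
5. Output the running average $\hat\Lambda_t=\frac1{mt}\sum_{j\le t}(b_j+w_j\kappa_j)$.

**Theorem 1.** *For all features $\phi,\psi$, the iterates $(x_t,\omega_t)$ converge almost surely to a deterministic saddle point of $\mathcal L$, and $\hat\Lambda_t\to\Lambda^\circ$ almost surely. For $T\ge2$ and $p\in(0,1)$, with probability at least $1-p$,*

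$$|\hat\Lambda_T-\Lambda^\circ|\le c_0\,\frac{KR_xR_\omega}{m}\cdot\frac{\log T+(\tau+m)\sqrt{\log(2/p)}}{\sqrt T},\tag{1}$$

*where $c_0$ is a universal constant.*

All proofs are in the appendix. The next theorem locates the limit. The value features control overestimation, and the ratio features control underestimation.

**Theorem 2.** *(a) Let $g=\theta^\top\phi-f^*$, where $\|(m\Lambda^*+\mathrm{sp}(g),\theta)\|\le R_x$. Then*

$$\Lambda^\circ\le\Lambda^*+\frac{\mathrm{sp}(g)}m .$$

*(b) Let $w=\omega^\top\psi>0$, where $\|\omega\|\le R_\omega$, $\mathbb E_\mu w=1$, and $w^*(s_t)e^{\delta_t^*}\le Kw(s_t)$ almost surely. Then*

$$\Lambda^\circ\ge\Lambda^*-\frac{\mathrm{KL}(d\,\|\,w\mu)}m .$$

**Corollary 1.** *Let $m=1$. Suppose that $f^*=\theta^{*\top}\phi$ with $\|(\Lambda^*,\theta^*)\|\le R_x$, that $w^*=\omega^{*\top}\psi$ with $\|\omega^*\|\le R_\omega$, and that $e^{\delta_t^*}<K$ almost surely. Then $\Lambda^\circ=\Lambda^*$, so (1) bounds the true error. Moreover, $b_t\to\Lambda^*$ and $\theta_t^\top\phi\to f^*+\text{const}$ almost surely.*

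The exponent of $T$ is optimal, because the problem includes estimating the mean of a two-valued random variable. A longer look-ahead divides the bias bounds by $m$, but typically makes $K$ exponential in $m$. Section 6 shows that this exponential price is unavoidable.

### 5.1 Relation to the Projected Eigenproblem

Basu et al. approximate $v^*$ itself by $r^\top\phi$. Orthogonality can be removed in that setting too. Let $m=1$, let the features be non-negative and not identically zero, and put

$$A=\mathbb E_\mu[G_t\phi(s_t)\phi(s_{t+1})^\top],\qquad B=\mathbb E_\mu[\phi(s_t)\phi(s_t)^\top].$$

The projected eigenproblem asks for the leading eigenvalue of $B^{-1}A$. We instead seek a zero of

$$F(\lambda)=\min_{r\in\Delta_k}\max_{u\in\Delta_k}u^\top(A-\lambda B)r,$$

where $\Delta_k$ is the probability simplex. This is the expansion problem of von Neumann (1945).

The procedure is bisection on $[0,K]$. Split $T\ge8$ transitions into $\lceil\log_2T\rceil$ epochs of equal length, discarding any remainder. In each epoch, let $\lambda$ be the current midpoint and run anchored descent–ascent (recursion (2) in the appendix) on the payoff

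$$\tfrac1{3K}\,u^\top\phi(s_t)\;r^\top\big(G_t\phi(s_{t+1})-\lambda\phi(s_t)\big).$$

Keep the upper half of the interval if the average payoff is non-negative, and the lower half otherwise. Output the final lower endpoint $\hat\lambda$.

**Theorem 3.** *The function $F$ is continuous, non-increasing, and has a zero in $[0,K]$. With probability at least $1-p$,*

$$|F(\hat\lambda)|=O\big(K(\tau+1)\log^{3/2}(T/p)/\sqrt T\big).$$

*In each of the following cases the zero $\lambda^\circ$ is unique:*

*(a) The features are orthogonal and $A$ is irreducible. Then $\lambda^\circ$ is the Perron root of $B^{-1}A$.*

*(b) Both $v^*$ and $w^*/v^*$ are non-negative combinations of the features. Then $\lambda^\circ=e^{\Lambda^*}$.*

*In both cases there are $r^\circ,u^\circ\in\Delta_k$ with $Ar^\circ=\lambda^\circ Br^\circ$ and $A^\top u^\circ=\lambda^\circ Bu^\circ$, such that the smallest entry $\sigma$ of $Br^\circ$ and $Bu^\circ$ is positive and $|\hat\lambda-\lambda^\circ|\le|F(\hat\lambda)|/\sigma$.*

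Thus the procedure recovers the known limit for orthogonal features and extends it to overlapping ones.

## 6 Learning with Value Features Alone

One might hope to avoid the ratio features when $f^*$ is representable and $w^*$ is bounded. To test this, let $\mathcal P(C)$ be the class of on-policy problems, with value features of any dimension, in which

$$|c_t|\le1,\qquad |f^*(s_{t+1})-f^*(s_t)|\le1,\qquad f^*=\theta^{*\top}\phi,\qquad \max\{\|\theta^*\|,\ \tau,\ \|w^*\|_\infty\}\le C.$$

An estimator knows $\mathcal S$, $\phi$, $C$ and $\epsilon$, and observes the states and costs along one trajectory. Let $T^*(C,\epsilon)$ be the smallest trajectory length at which some estimator has error at most $\epsilon$ with probability at least $3/4$, on every problem in $\mathcal P(C)$.

**Theorem 4.** *There are universal constants $\epsilon_0,c_1,c_2>0$ such that, for $\epsilon\le\epsilon_0$ and $C\ge\epsilon^{-2}$,*

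$$C^{c_1/\epsilon}\le T^*(C,\epsilon)\le C^{c_2/\epsilon}.$$

*The upper bound is attained by TR-TD($m$) with $\psi\equiv1$ and $m=\lceil2\epsilon^{-1}\log C\rceil$. The lower bound holds with a single feature and only two candidate values of $\theta^*$.*

The lower bound also covers the linear parameterization, by taking the two candidates for $v^*$ as features.

For comparison, suppose that we are also given ratio features with $w^*=\omega^{*\top}\psi$ and $\|\omega^*\|\le C$. Corollary 1, with $K=e^4$, $R_x=C+1$ and $R_\omega=C$, shows that $\tilde O(C^6/\epsilon^2)$ transitions suffice.

The hard instances are two families of chains whose observed trajectories are nearly identical in law. Both candidate eigenvectors satisfy their equations on average along typical trajectories. The cost is determined by a set of states that traps the twisted chain. The observed chain visits this set often, but it leaves before the visits can be recognized, and the value feature does not mark them.

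## 7 Conclusion

Risk-sensitive evaluation does not require orthogonal features. Reweighting by a learned twisted ratio gives an on-line algorithm that converges for all features, and is consistent when the value and the ratio are representable. With value features alone, a multi-step version attains the minimax sample complexity up to a constant in the exponent, and that complexity is exponential in $1/\epsilon$.

We have not optimized the constants in Theorem 4 or the polynomial factors in (1). We also leave open whether ratio features alone suffice, and how these results extend to control.

## 8 Appendix

### 8.1 Proof of Lemma 1

By the Markov property, $\mathbb E[\Gamma_t\mathbf 1\{s_{t+m}=s'\}\mid s_t=s]=Q^m(s,s')$. Hence

$$\mathbb E\big[e^{\delta_t^*}\mathbf 1\{s_{t+m}=s'\}\mid s_t=s\big]=\frac{Q^m(s,s')v^*(s')}{e^{m\Lambda^*}v^*(s)}=\tilde P^m(s,s').$$

Summing over $s'$ gives the first claim. Summing against $\mu(s)w^*(s)F(s,s')$ gives the second. ∎

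### 8.2 Proof of Theorem 1

We first prove a general statement. Let $\xi_t=(s_t,G_t,\dots,G_{t+m-1},s_{t+m})$. Let $X,Y$ be compact convex subsets of Euclidean unit balls.

Suppose that $\ell(z;\xi)$, where $z=(x,y)\in X\times Y$, is convex in $x$, concave in $y$, 1-Lipschitz in $z$, and bounded by 1 in absolute value. Write $\ell_t=\ell(\cdot\,;\xi_t)$ and $\mathcal L=\mathbb E_\mu\ell_t$. Consider

$$z_{t+1}=\Pi_{X\times Y}\Big[\big(1-\tfrac1{2t}\big)z_t-\alpha_t(g_t^x,-g_t^y)\Big],\qquad \hat V_T=\frac1T\sum_{t\le T}\ell_t(z_t).\tag{2}$$

Here $z_1\in X\times Y$ is fixed, $g_t^x$ is a subgradient of $\ell_t$ in $x$ at $z_t$, $g_t^y$ is a supergradient in $y$, and $\|(g_t^x,g_t^y)\|\le1$.

By the minimax theorem, $\mathcal L$ has a value $V$ and a non-empty compact convex set of saddle points. Let $z^\circ=(x^\circ,y^\circ)$ be the one of least norm.

**Lemma 2.** *Almost surely $z_t\to z^\circ$ and $\hat V_T\to V$. For $T\ge2$, with probability at least $1-p$, we have $|\hat V_T-V|\le r_T$, where*

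$$r_T=O\Big(\frac{\log T+(\tau+m)\sqrt{\log(2/p)}}{\sqrt T}\Big).$$

*Proof.* **Regret.** Since $1/t\le2\alpha_t$, the step before projection has norm at most $3\alpha_t$. In particular $\|z_{t+1}-z_t\|\le3\alpha_t$. Non-expansiveness of the projection and the subgradient inequalities give, for every $(x,y)$,

$$\begin{aligned}\|x_{t+1}-x\|^2&\le\|x_t-x\|^2-2\alpha_t[\ell_t(z_t)-\ell_t(x,y_t)]-\tfrac1t\langle x_t,x_t-x\rangle+9\alpha_t^2,\\ \|y_{t+1}-y\|^2&\le\|y_t-y\|^2-2\alpha_t[\ell_t(x_t,y)-\ell_t(z_t)]-\tfrac1t\langle y_t,y_t-y\rangle+9\alpha_t^2.\end{aligned}\tag{3}$$

Divide by $2\alpha_t$ and sum. The steps decrease and the sets have diameter at most 2, so the sum of either bracket over $t\le T$ is at most

$$\frac2{\alpha_T}+\sum_{t\le T}\frac1{t\alpha_t}+\frac92\sum_{t\le T}\alpha_t=O(\sqrt T\log T).\tag{4}$$

**Markov noise.** The windows $\xi_t$ form a Markov chain. Call its kernel $\mathbf P$. For a bounded function $u$ of a window, put $\bar u(s)=\mathbb E[u(\xi_t)\mid s_t=s]$. Then $\mathbf P^mu(\xi_t)=\bar u(s_{t+m})$. Consequently

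$$\mathcal Hu(\xi_t)=\sum_{j=0}^{m-1}\big(\mathbf P^ju(\xi_t)-\mathbb E_\mu u\big)+H_{\bar u}(s_{t+m})$$

satisfies $\mathcal Hu-\mathbf P\mathcal Hu=u-\mathbb E_\mu u$. The map $\mathcal H$ is linear, with sup-norm at most $\tau'=\tau+2m$. So $H(z,\cdot)=\mathcal H\ell(z;\cdot)$ is bounded by $\tau'$ and is $\tau'$-Lipschitz in $z$.

Fix $(x,y)$ and let $\zeta_t$ be either of the sequences $(x,y_t)$ and $(x_t,y)$. The noise $N_t=\ell_t(\zeta_t)-\mathcal L(\zeta_t)$ decomposes as

$$\begin{aligned}N_t={}&\big[H(\zeta_t,\xi_{t+1})-\mathbf PH(\zeta_t,\xi_t)\big]+\big[H(\zeta_t,\xi_t)-H(\zeta_{t+1},\xi_{t+1})\big]\\&+\big[H(\zeta_{t+1},\xi_{t+1})-H(\zeta_t,\xi_{t+1})\big].\end{aligned}$$

The first term is a martingale difference bounded by $2\tau'$. The second telescopes. The third is at most $3\tau'\alpha_t$ in absolute value. This has two consequences:

- By Azuma's inequality, $|\sum_{t\le T}N_t|=O(\tau'\sqrt{T\log(2/p)})$ with probability at least $1-p/2$.
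- The series $\sum_t\alpha_tN_t$ converges almost surely. Since $\sum_t\alpha_t^2<\infty$, martingale convergence handles the first term and the third is absolutely summable. Summation by parts handles the second.

Combining the first consequence with (4), with probability at least $1-p$,

$$\frac1T\sum_{t\le T}\mathcal L(x_t,y)-r_T\le\hat V_T\le\frac1T\sum_{t\le T}\mathcal L(x,y_t)+r_T.\tag{5}$$

Taking $(x,y)=z^\circ$ gives $|\hat V_T-V|\le r_T$. With $p=T^{-2}$, the Borel–Cantelli lemma gives $\hat V_T\to V$.

**Last iterate.** Let $\bar z_T=\frac1T\sum_{t\le T}z_t$. By (5), Borel–Cantelli and Jensen's inequality, almost surely

$$\limsup_T\big[\mathcal L(\bar x_T,y)-\mathcal L(x,\bar y_T)\big]\le0$$

for all $(x,y)$ in a countable dense set. By continuity, every limit point of $\bar z_T$ is a saddle point. Every saddle point $z$ satisfies $\langle z^\circ,z-z^\circ\rangle\ge0$, because $z^\circ$ has least norm in a convex set. Therefore

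$$\liminf_T\langle z^\circ,\bar z_T-z^\circ\rangle\ge0.\tag{6}$$

Put $E_t=\|z_t-z^\circ\|^2$. Since $\mathcal L(x_t,y^\circ)\ge\mathcal L(x^\circ,y_t)$, we have $\ell_t(x_t,y^\circ)-\ell_t(x^\circ,y_t)\ge N_t'$, where $N'_t$ is the difference of the two noise sequences. Add the two lines of (3) at $z^\circ$, use $\langle z_t,z_t-z^\circ\rangle=E_t+\langle z^\circ,z_t-z^\circ\rangle$, and multiply by $t$:

$$tE_{t+1}\le(t-1)E_t-\langle z^\circ,z_t-z^\circ\rangle+t(18\alpha_t^2-2\alpha_tN'_t).$$

Summing gives

$$E_{T+1}\le-\langle z^\circ,\bar z_T-z^\circ\rangle+\frac1T\sum_{t\le T}t(18\alpha_t^2-2\alpha_tN'_t).$$

The series $\sum_t(18\alpha_t^2-2\alpha_tN_t')$ converges almost surely, so the last term tends to zero by Kronecker's lemma. With (6), $E_T\to0$. ∎

We return to the payoff of Section 5. For $\|x\|\le R_x$ we have $\delta_t(x)\le\log K+\sqrt5R_x$, so $-1\le\chi(\delta_t(x))\le M$. As a function of $w$, the payoff is piecewise linear with non-increasing slope, hence concave. It is convex in $x$ for either sign of $w$.

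Algorithm 1 uses the gradient in $x$ and the supergradient $\kappa_t\psi(s_t)$ in $\omega$. These satisfy

$$R_x\|\nabla_x\ell_t\|\le R_x(1+\sqrt5KR_\omega)\le4KR_xR_\omega,\qquad R_\omega\|\kappa_t\psi(s_t)\|\le4KR_xR_\omega,$$

and $|\ell_t|\le5KR_xR_\omega$. Thus $\ell_t/D$ meets the conditions of Lemma 2 in the variables $(x/R_x,\omega/R_\omega)$. In those variables Algorithm 1 is exactly (2), and $\hat\Lambda_T=D\hat V_T/m$. ∎

### 8.3 Proof of Theorem 2

(a) Take $x=(b,\theta)$ with $b=m\Lambda^*+\mathrm{sp}(g)$. Then $\delta_t(x)\le\delta_t^*$, so $\chi(\delta_t(x))\le e^{\delta_t^*}-1$. For every $\omega$,

$$\ell_t(x,\omega)\le b+\max(\omega^\top\psi(s_t),0)\,(e^{\delta_t^*}-1).$$

By Lemma 1 the right side has mean $b$. Hence $m\Lambda^\circ\le b$.

(b) For any $x=(b,\theta)$, let $g=\theta^\top\phi-f^*$ and

$$U_t=m\Lambda^*-b+g(s_{t+m})-g(s_t),$$

so that $\delta_t(x)=\delta_t^*+U_t$. For $0<y\le K$, the tangent to $\chi$ at $\log y$ gives $\chi(\delta)\ge y-1+y(\delta-\log y)$. Take $y=w^*(s_t)e^{\delta_t^*}/w(s_t)$ and multiply by $w(s_t)$:

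$$w(s_t)\chi(\delta_t(x))\ge w^*(s_t)e^{\delta_t^*}\Big(1+U_t-\log\frac{w^*(s_t)}{w(s_t)}\Big)-w(s_t).\tag{7}$$

If $\Gamma_t=0$, both sides equal $-w(s_t)$, so (7) still holds.

Take expectations using Lemma 1. The terms in $g$ cancel because $d$ is stationary for $\tilde P$. We obtain

$$\mathcal L(x,\omega)\ge b+\big(1+m\Lambda^*-b-\mathrm{KL}(d\|w\mu)\big)-1=m\Lambda^*-\mathrm{KL}(d\|w\mu).$$

Since $x$ was arbitrary, the claim follows. ∎

### 8.4 Proof of Corollary 1

Theorem 2 with $\theta^*$ and $\omega^*$ gives $\Lambda^\circ=\Lambda^*$. The limit $x^\circ=(b^\circ,\theta^\circ)$ belongs to a saddle point, so $\mathcal L(x^\circ,\omega^*)\le\Lambda^*$. Therefore (7), with $x=x^\circ$ and $w=w^*$, is an equality almost surely.

The function $\chi$ is strictly convex near $\delta_t^*<\log K$. Hence $U_t=0$ almost surely on $\{G_t>0\}$. That is,

$$\Lambda^*-b^\circ+g(s')-g(s)=0\quad\text{whenever }Q(s,s')>0,$$

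where $g=\theta^{\circ\top}\phi-f^*$. Averaging over the stationary twisted chain gives $b^\circ=\Lambda^*$. Irreducibility then makes $g$ constant. ∎

### 8.5 Proof of Theorem 3

The entries of $B$ lie in $[0,1]$, so $F$ is non-increasing and 1-Lipschitz. Also $F(0)\ge0$. For $u\in\Delta_k$, the Cauchy–Schwarz inequality and stationarity give $u^\top Au\le Ku^\top Bu$. Answering $u$ with $r=u$ and using the minimax theorem shows that $F(K)\le0$. So $F$ has a zero in $[0,K]$.

The payoff in each epoch meets the conditions of Lemma 2 and has value $F(\lambda)/(3K)$. Apply the lemma conditionally on the past, with failure probability $p/\lceil\log_2T\rceil$. With probability at least $1-p$, every epoch estimates $F(\lambda)$ to within

$$e=O\big(K(\tau+1)\log^{3/2}(T/p)/\sqrt T\big).$$

On this event the lower endpoint always has $F\ge-e$, and the upper endpoint has $F\le e$. Their final distance is at most $K/T$, so $|F(\hat\lambda)|\le e+K/T$.

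In case (a), $B$ is diagonal with positive diagonal. Take $r^\circ$ and $u^\circ$ to be the Perron vectors of $B^{-1}A$ and $B^{-1}A^\top$, which have the same Perron root.

In case (b), choose $r^{\circ\top}\phi\propto v^*$ and $u^{\circ\top}\phi\propto w^*/v^*$. The required equations hold because $v^*$ and $\mu w^*/v^*=d/v^*$ are right and left Perron vectors of $Q$.

In both cases $Br^\circ$ and $Bu^\circ$ are strictly positive. For $\lambda>\lambda^\circ$, playing $r^\circ$ gives $F(\lambda)\le-\sigma(\lambda-\lambda^\circ)$. For $\lambda<\lambda^\circ$, playing $u^\circ$ gives $F(\lambda)\ge\sigma(\lambda^\circ-\lambda)$. ∎

### 8.6 Proof of Theorem 4

#### Upper bound

Use $\psi\equiv1$, $R_\omega=1$, $R_x=m+C$ and $K=Ce^{3m}$. In $\mathcal P(C)$ we have $|\Lambda^*|\le1$, $\Gamma_t\le e^m$ and $\delta_t^*\le3m$. Theorem 2 applies with $\theta^*$ and $w\equiv1$, and gives

$$|\Lambda^\circ-\Lambda^*|\le\frac{\mathrm{KL}(d\|\mu)}m\le\frac{\log C}m\le\frac\epsilon2.$$

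With $p=1/4$, the right side of (1) is at most $\epsilon/2$ for some $T=e^{O(m)}=C^{O(1/\epsilon)}$. The algorithm uses fewer than $T+m$ transitions.

#### Lower bound

Fix integers $J\ge10$ and $L\ge2J$, to be chosen at the end. Put

$$\beta=1+\frac1J,\qquad \lambda=\frac{2\beta+\beta^{-1}}3,\qquad \gamma=\lambda-1,\qquad \nu=\frac\gamma{\beta^J-1},$$

$$\eta=4\gamma,\qquad n_0=24L,\qquad q=(1-\eta)^{n_0}.$$

We have $\gamma=\frac2{3J}-\frac1{3(J+1)}$ and $2\le\beta^J\le e$. Together with $1-\eta\ge e^{-2\eta}$, these give

$$\frac1{3J}\le\gamma\le\frac1{2J},\qquad \frac\gamma2\le\nu\le\gamma,\qquad q\ge e^{-96L/J}.$$

**Step 1: Two latent chains.** We build one chain for each $i\in\{0,1\}$. Every state has one of the following labels:

- $\mathrm{Well}(y)$ for $0\le y<2L$, of height $0$;
- $\mathrm{Ramp}(h)$ for $1\le h<L$, of height $h$;
- $\mathrm{Slide}(h)$ for $1\le h\le L$, of height $h$.

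The moves and their multipliers $G=e^c$ are:

| Move | Transition | Multiplier |
|---|---|---|
| forward | $\mathrm{Well}(y)\to\mathrm{Well}(y+1)$, or $\mathrm{Ramp}(h)\to\mathrm{Ramp}(h-1)$ | $1/2$ |
| backward | $\mathrm{Well}(y)\to\mathrm{Well}(\max(y-1,0))$, or $\mathrm{Ramp}(h)\to\mathrm{Ramp}(h+1)$ | $2$ |
| jump | $\mathrm{Well}(y)\to\mathrm{Ramp}(J)$ | $1$ |
| slide | $\mathrm{Slide}(h)\to\mathrm{Slide}(h-1)$ | $(\lambda\beta)^i$ |

Here $\mathrm{Ramp}(L)$ means $\mathrm{Slide}(L)$. A move to $\mathrm{Well}(2L)$, $\mathrm{Ramp}(0)$ or $\mathrm{Slide}(0)$ is a *restart* at $\mathrm{Well}(0)$. The trajectory begins with a restart, and the segments between restarts are called episodes.

On the ramp, forward and backward moves have probabilities $2/3$ and $1/3$. The slide is deterministic. For the well, define three vectors over (forward, backward, jump):

$$\mathbf p=\Big(\tfrac{2(1-\nu)}3,\tfrac{1-\nu}3,\nu\Big),\qquad \mathbf t_i=\Big(\tfrac{2-2i\gamma}3,\tfrac{1+2i\gamma}3,0\Big),\qquad \mathbf r_i=\frac{\mathbf p-(1-\eta)\mathbf t_i}\eta.$$

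All three are probability vectors. For $\mathbf r_i$, the forward and jump entries are clearly positive. The backward entry of $\eta\mathbf r_i$ is at least

$$\tfrac13\big[1-\nu-(1-4\gamma)(1+2\gamma)\big]\ge\tfrac\gamma3.\tag{8}$$

A well state also carries a counter $n\in\{0,\dots,n_0,\infty\}$. At a restart, the counter is set to $j\in\{1,\dots,n_0\}$ with probability $\eta(1-\eta)^{j-1}$, and to $\infty$ with probability $q$. The next move is drawn from

- $\mathbf t_i$ if $n\ge2$, including $n=\infty$;
- $\mathbf r_i$ if $n=1$;
- $\mathbf p$ if $n=0$.

The counter then decreases by one, except that $0$ and $\infty$ stay fixed. We keep only the states reachable from a restart, so both chains are irreducible.

**Step 2: Eigenvectors.** Let $v_i=\beta^{ih}$ at height $h$. We claim that $Qv_i=\lambda^iv_i$ in chain $i$. On the ramp the equation is $\frac13\beta^{-i}+\frac23\beta^i=\lambda^i$. On the slide it is $(\lambda\beta)^i\beta^{-i}=\lambda^i$. Both hold.

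In the well, a move distribution $(p_1,p_2,p_3)$ must satisfy

$$\tfrac12p_1+2p_2+\beta^{iJ}p_3=\lambda^i=1+i\gamma.$$

Substitution verifies this for $\mathbf p$ and $\mathbf t_i$. It follows for their affine combination $\mathbf r_i$.

Since $v_i>0$, chain $i$ has $\Lambda^*=i\log\lambda$. With the single feature $\phi=h/L$, its value function has $\theta^*=iL\log\beta\le L/J$. All costs and all one-step changes of $f^*$ are at most 1 in absolute value.

**Step 3: Averaging time.** From any state, the expected time until the next restart is at most $31L$:

- In the well with counter $\infty$, the position has drift at least $1/4$, so the expected stay is at most $8L$.
- In the well with a finite counter, the expected stay is at most $n_0+1/\nu\le27L$.
- The ramp has drift $-1/3$ and takes at most $3L$ steps in expectation.
- The slide takes at most $L$ steps.

We use the cycle formula: the stationary probability of a state is its expected number of visits per episode, divided by the expected episode length.

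For $\|u\|_\infty\le1$, let $H(s)$ be the expected sum of $u-\mathbb E_\mu u$ from $s$ until the next restart. By the cycle formula, $H$ has mean zero under the restart distribution. Conditioning on the first move then gives $H-PH=u-\mathbb E_\mu u$. We have $|H|\le62L$, and centering gives $\tau\le124L$.

**Step 4: The twisted ratio.** The multipliers and $v_i$ depend only on labels. Twisting therefore changes the move probabilities, but not the counter dynamics or the restart distribution. Call the states with counter $\infty$ the *trap*.

An untwisted episode starts in the trap with probability $q$, and then visits every trap state. So a trap state has $\mu(s)\ge q/(31L)$ and $w^*(s)\le31L/q$.

In the trap, the twisted chain moves forward with probability at most $1/3$, and backward otherwise. By the gambler's ruin formula, an excursion from $\mathrm{Well}(0)$ reaches position $2L$ with probability at most $\frac1{3(4^L-1)}\le4^{-L}$. The expected twisted episode length is thus at least $q4^L$.

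A twisted episode with a finite counter has expected length at most $31L$. Indeed, its jump probability at counter $0$ is $\nu(\beta^J/\lambda)^i\ge\nu$, and it climbs the ramp with probability $\frac23(\beta/\lambda)^i\ge\frac23$. Hence every state outside the trap has

$$d(s)\le\frac{31L}{q4^L}.\tag{9}$$

We next bound from below the probability that an untwisted episode visits such a state. Forward moves under $\mathbf p$ and $\mathbf t_i$ have probability at least $0.6$, and $0.6^{2L}\ge3^{-L}$.

- A ramp or slide state is reached by an immediate jump and at most $L$ prescribed ramp moves. This has probability at least $\nu3^{-L}$.
- A reachable state $\mathrm{Well}(y)$ with counter $1\le n\le n_0$ satisfies $n+y\le n_0$. It is reached by drawing the counter $n+y$ and moving forward $y$ times. This has probability at least $\eta q3^{-L}$.
- The state $\mathrm{Well}(y)$ with counter $0$ is reached by drawing the counter $1$, moving backward once, and moving forward $y$ times. By (8), this has probability at least $\frac\gamma33^{-L}$.

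Each bound is at least $q3^{-L}/(9L)$. By the cycle formula and (9), outside the trap $w^*(s)\le9\cdot31^2L^3(3/4)^Lq^{-2}$. Therefore, for a universal constant $c_3$,

$$\|w^*\|_\infty\le c_3Lq^{-2}\le c_3Le^{192L/J}.\tag{10}$$

**Step 5: Labels and costs reveal little.** The well moves of an episode, up to move $n_0$, are distributed as independent draws from $\mathbf p$ in both chains. To see this, mark each move independently with probability $\eta$. Draw marked moves from $\mathbf r_i$ and the others from $\mathbf t_i$. The resulting moves are independent with law $\mathbf p$. The initial counter has the law of the first marked time, replaced by $\infty$ if it exceeds $n_0$. Conditioning on this time gives exactly the rule of Step 1 for the first $n_0$ moves.

Call an episode *good* if it makes at most $n_0$ moves from well states and never enters the slide. Every good sequence of labels and costs has the same probability in both chains.

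Let $S$ be a sum of $n_0$ independent signs, each equal to $+1$ with probability $2/3$. The probability of still being in the well after $n_0$ moves is at most

$$\Pr(S<2L)\le2^L\,\mathbb E\,2^{-S/2}=2^L(8/9)^{12L}\le2^{-L}.$$

By gambler's ruin, the probability of entering the slide is at most $(2^J-1)/(2^L-1)\le2^{-L/2}$.

Episodes are independent, and $T$ transitions involve at most $T$ of them. The two laws of labels and costs are therefore within total variation distance $2T2^{-L/2}$.

**Step 6: Hiding the counter.** Let $N$ be a multiple of $(n_0+2)!$. An observed state is a pair of a label and an index in $\{1,\dots,N\}$. For each label, partition the indices into equal blocks, one for each latent state with that label. At every step, the index is drawn uniformly from the block of the current latent state.

For fixed $i$ and fixed partitions, this is an irreducible Markov chain on the observed states. The state space and the feature do not depend on these choices. Both $\mu$ and $d$ are uniform within blocks and the restart times are unchanged, so the conclusions of Steps 2–4 still hold.

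Now draw the partitions independently and uniformly, and condition on the latent trajectory. An observed state repeats with probability at most $T^2(n_0+2)/N$. The law of the indices is invariant under permutations within each label. Given no repetition, it is therefore uniform over all repetition-free index sequences, a law that depends only on the labels.

Consequently the two mixtures of observed trajectories, for $i=0$ and $i=1$, are within total variation distance

$$2T2^{-L/2}+2T^2(n_0+2)/N.$$

For $T\le2^{L/2}/12$ and $N$ large enough, this is at most $1/3$. Every test for $i$ then errs with probability at least $1/3$ on some member of the family.

**Step 7: Choice of parameters.** Take $J=\lfloor1/(8\epsilon)\rfloor$ and $L=\lfloor J\log C/800\rfloor$. Since $C\ge\epsilon^{-2}$, we have $L\le\sqrt C\log C$ and $e^{192L/J}\le C^{1/4}$.

For a small enough universal $\epsilon_0$, it follows that $J\ge10$ and $L\ge2J$, and that $L/J$, $124L$ and the bound (10) are all at most $C$. So the whole family lies in $\mathcal P(C)$.

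The two values of $\Lambda^*$ differ by

$$\log\lambda\ge\frac\gamma{1+\gamma}\ge\frac1{3J+1}>2\epsilon.$$

An estimator with error at most $\epsilon$ with probability $3/4$ would identify $i$ with that probability. By Step 6 this is impossible for $T\le2^{L/2}/12$. Hence

$$T^*(C,\epsilon)>2^{L/2}/12\ge C^{c_1/\epsilon}$$

for a universal $c_1>0$. ∎
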